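# The Random Denominator in Nonparametric Significance Testing: A Sharp Threshold and the Role of Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a random denominator invalidates the multiplier bootstrap in nonparametric significance testing. For sign-changing kernels and regularly varying low-density mass, we give a necessary and sufficient condition for the consistency of the Delgado–González Manteiga bootstrap. Beyond the threshold, its critical values diverge at an explicit rate and the test loses all root-$n$ power. With six or seven normal covariates and a fourth-order kernel, this happens at every undersmoothing bandwidth. The projection of Song and Yuan also has a random denominator, but we prove that it is self-normalizing, so its bootstrap is consistent however heavy the tails are. We also give a tuning-free repair of the unprojected bootstrap and extend the results to conditional independence.

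## 1 Introduction

Deciding whether a group of covariates can be dropped from a nonparametric regression is a basic step in model building. Kernel-based tests were developed by Fan and Li (1996), Lavergne and Vuong (2000), and Delgado and González Manteiga (2001, henceforth DM). Tests that use generic regression methods include those of Lundborg et al. (2024) and Escanciano (2026).

A kernel regression divides by an estimated density, which may be close to zero. The usual responses are trimming (Robinson, 1988; Escanciano et al., 2014) and density weighting (Powell et al., 1989). DM use density weighting, but the denominator returns in their multiplier bootstrap, for which they assume a density bounded away from zero. That assumption is still made in recent work, such as Song and Yuan (2026b). To avoid it, Song and Yuan (2026a, henceforth SY) replace the indicator weight by a nonparametric projection.

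These papers give sufficient conditions only. Small denominators are known to give smoothers infinite variance (Seifert and Gasser, 1996), but this does not tell us whether a test fails asymptotically. Moreover, the projection also divides by a kernel estimate, namely $\int\hat f_W^2(X_i,z)\,dz$ instead of $\hat f_X(X_i)$. We therefore ask: *when does the random denominator actually do harm, and is the projection's denominator any safer?* The theory in SY does not settle this, because its stated assumptions exclude normal and Student covariates (Remark 3.1).

Our main contribution is an exact answer. Let $X$ be the $q$ covariates retained under the null, let $a$ be the bandwidth, and put
$$
N=(n-1)a^q,\qquad H(t)=\mathbb P\{f_X(X)\le t\},\qquad \kappa_n=\frac{\sqrt n}{N}\,H\Big(\frac1N\Big). \tag{1.1}
$$
For sign-changing kernels, which every kernel of order above two must be, the DM bootstrap is consistent **if and only if** $\kappa_n\to0$. When $\kappa_n\to\infty$, its critical value has exact order $\kappa_n$, and the detection rate deteriorates from $n^{-1/2}$ to $H(1/N)/N$. In contrast, the projected bootstrap is consistent whatever the behavior of $\kappa_n$. So is the DM bootstrap with a nonnegative kernel, or after a trimming rule that has no tuning sequence. To our knowledge, these results give the first necessary condition for the DM bootstrap and the first justification of the projection test for normal covariates.

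Section 2 describes the procedures, and Section 3 studies the projected statistic. Section 4 contains the bootstrap results, including the threshold. Section 5 treats conditional independence, Section 6 works out the normal and Student cases, and Section 7 concludes. Proofs are in the appendices.

## 2 Testing procedures

Let $Y$ be scalar and $W=(X,Z)\in\mathbb R^q\times\mathbb R^p$. The null hypothesis is
$$
H_0:\ \mathbb E[Y|W]=\mathbb E[Y|X]\quad a.s.
$$
Write $f=f_X$ and $m(x)=\mathbb E[Y|X=x]$. Let $g_x$ and $F(\cdot|x)$ be the density and distribution function of $Z$ given $X=x$. For $w=(x,z)$, put $1_w(W)=1(W\le w)$, and define $1_x$ and $1_z$ likewise. On vectors, $|\cdot|$ is the maximum norm. On functions, $\|\cdot\|_r$ is the Lebesgue $L^r$ norm. A ratio with zero denominator is set to zero.

Let $K_{ij}=K((X_i-X_j)/a)$ for $j\ne i$, and $K_{ii}=0$. Define
$$
S_i=\sum_jK_{ij},\qquad A_i=\sum_j|K_{ij}|,\qquad \hat u_i=\frac1N\sum_jK_{ij}(Y_i-Y_j).
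$$
Thus $S_i/N$ estimates $f(X_i)$, and $\hat u_i$ is the density-weighted residual. In the leave-one-out form used by SY, the DM process and its bootstrap version are
$$
\hat T_n(w)=\frac1n\sum_i\hat u_i1_w(W_i),\qquad
\hat T_n^*(w)=\frac1n\sum_iV_i\hat u_i1_x(X_i)\big[1_z(Z_i)-\hat F_i(z)\big],
$$
where $\hat F_i(z)=S_i^{-1}\sum_jK_{ij}1_z(Z_j)$. The multipliers $V_i$ are i.i.d. and independent of the data, with mean zero, variance one and $\mathbb E|V|^3<\infty$.

For a second kernel $L$ and bandwidth $b$, let
$$
h_i(z)=\hat f_W(X_i,z)=\frac1{Nb^p}\sum_jK_{ij}L\Big(\frac{z-Z_j}b\Big).
$$
The projected weight of SY and its estimator are
$$
\mathcal P1_z(Z_i)=1_z(Z_i)-\frac{g_{X_i}(Z_i)F(z|X_i)}{\|g_{X_i}\|_2^2},\qquad
\hat{\mathcal P}_n1_z(Z_i)=1_z(Z_i)-\frac{h_i(Z_i)\int_{-\infty}^zh_i}{\|h_i\|_2^2}.
$$
The projected processes are
$$
\hat R_n(w)=\frac1n\sum_i\hat u_i1_x(X_i)\hat{\mathcal P}_n1_z(Z_i),\qquad
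\hat R_n^*(w)=\frac1n\sum_iV_i\hat u_i1_x(X_i)\hat{\mathcal P}_n1_z(Z_i).
$$
The Kolmogorov–Smirnov (KS) test uses the supremum norm over $\mathbb R^{q+p}$. The Cramér–von Mises (CvM) test uses the $L^2$ norm of the empirical distribution of the $W_i$.

**Remark 2.1.** The following heuristic explains (1.1). About $nH(1/N)$ observations have a bounded number of neighbors. With a signed kernel, their denominators $S_i$ can nearly cancel, and the smallest has size $1/\{nH(1/N)\}$. Density weighting supplies only a factor $1/N$, because $\hat u_i$ does not vanish with $S_i$. One observation therefore contributes about $\kappa_n$ to $\sqrt n\hat T_n^*$.

**Remark 2.2.** The projection's denominator is a squared norm, and it controls its own numerator. For any nonzero $h\in L^1\cap L^2$, of either sign, the Cauchy–Schwarz inequality gives
$$
\int\Big(\frac{|h(\zeta)|\,\|h\|_1}{\|h\|_2^2}\Big)^2d\zeta=\frac{\|h\|_1^2}{\|h\|_2^2}\le \operatorname{Leb}\{h\ne0\}. \tag{2.1}
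$$
Since $h_i$ is computed without $Z_i$, this bounds the second moment of the estimated correction, however small $\|h_i\|_2$ may be.

## 3 Theoretical results

The following conditions cover the null and local alternatives together.

**Assumption 3.1.** $Y_i=m(X_i)+\theta_n\Psi(W_i)+e_i$ with $0\le\theta_n\to0$. The $(e_i,W_i)$ are i.i.d. with a fixed law, $\mathbb E[e|W]=0$, and $\mathbb E[e^2|W]$ is bounded. The function $m$ is Lipschitz, $\Psi$ is bounded, and $\mathbb E[\Psi(W)|X]=0$.

**Assumption 3.2.** The functions $f(x)$ and $g_x(z)$ are bounded, and $c_0:=\inf_x\|g_x\|_2>0$. As $r\to0$,
$$
\sup\big\{\|g_{x'}(\cdot-v)-g_x\|_1:\ |x-x'|+|v|\le r\big\}\to0 .
$$

**Assumption 3.3.** The kernels $K$ and $L$ are bounded, integrate to one, and vanish outside $[-1,1]^q$ and $[-1,1]^p$, respectively. Moreover, $a\to0$, $N\to\infty$, and
$$
\sup_{|x-x'|\le2a}\frac{|f(x')-f(x)|}{f(x)+1/N}\to0. \tag{3.1}
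$$
For statements about the projection, also $b\to0$ and $Nb^p\to\infty$.

Condition (3.1) limits the local oscillation of $f$. It excludes jumps but allows arbitrarily heavy tails. It holds if $f>0$, $|\nabla\log f|\le C(1+|\log f|)$ and $a\log n\to0$, since then $|\nabla\log(f+1/N)|=O(\log N)$. This covers normal and Student densities.

**Remark 3.1.** Assumptions 3.1 and 3.2 of SY require both $\mathbb E\|g_X\|_2^{-2}<\infty$ and $g_x(z)\le Cf(x)$. The latter gives $\|g_x\|_2^2\le Cf(x)$. Hence
$$
\operatorname{Leb}\{f>0\}=\mathbb E[1/f(X)]<\infty,
$$
which excludes every density that is positive everywhere. A footnote in SY offers other conditions. However, their proof also uses $\sup_x\big|\,\|\hat f_W(x,\cdot)\|_2^2/f^2(x)-\|g_x\|_2^2\,\big|\to0$. In our setting this fails for unbounded $X$, since $\hat f_W$ vanishes far from the data.

Two quantities govern the projected statistic, and neither involves a random denominator. The first is the smoothing bias $\beta_n=\|\beta\|_2$, where
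$$
\beta(x)=\int K(u)\{m(x)-m(x-au)\}f(x-au)\,du .
$$
The second is the error of the density estimator $\hat f_W$ based on $n-1$ observations:
$$
\rho_n^2=\frac1{Nb^p}+\sum_{r=1}^2\int\mathbb E\|\hat f_W(x,\cdot)-f_W(x,\cdot)\|_r^2\,dx .
$$
Let $R_\infty$ be the centered Gaussian process with the covariance of $ef(X)1_x(X)\mathcal P1_z(Z)$, and let $\mu(w)=\mathbb E[\Psi(W)f(X)1_x(X)\mathcal P1_z(Z)]$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, $\rho_n\to0$. If also*
$$
\sqrt n\,(\beta_n+aN^{-1/2})\,\rho_n\to0, \tag{3.2}
$$
*then*
$$
\sup_w\Big|\hat R_n(w)-\frac1n\sum_ie_if(X_i)1_x(X_i)\mathcal P1_z(Z_i)-\theta_n\mu(w)\Big|=o_p(n^{-1/2}+\theta_n).
$$
*In particular, $\sqrt n\hat R_n\Longrightarrow R_\infty+\theta\mu$ if $\sqrt n\theta_n\to\theta<\infty$. The drift $\mu$ vanishes identically only if $\Psi(W)=0$ a.s.*

Condition (3.2) is a product-rate condition of the kind familiar from Shah and Peters (2020) and Escanciano (2026). It is automatic when $q\le2$ and $\sqrt n\beta_n=O(1)$. Section 6 shows that it can hold with $na^{2q}b^p\to0$, although SY regard $na^{2q}b^p\to\infty$ as indispensable. The last assertion shows that the projection annihilates no direction of the alternative.

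## 4 Multiplier bootstrap

Let $T_\infty$ be the centered Gaussian process with the covariance of $ef(X)1_x(X)[1_z(Z)-F(z|X)]$. It is the null limit of $\sqrt n\hat T_n$ found by DM. We call $\hat T_n^*$ *consistent* if, conditionally on the data, $\sqrt n\hat T_n^*\Longrightarrow T_\infty$ in probability. For $\hat R_n^*$, the target is $R_\infty$.

We also consider the process $\tilde T_n^*$, with target $T_\infty$, obtained from $\hat T_n^*$ by replacing $\hat F_i$ with
$$
\tilde F_i=\hat F_i\,1\{A_i\le\lambda|S_i|\},\qquad\lambda=2\|K\|_1 .
$$
This rule responds to cancellation rather than to low density. It enforces the bound on total absolute weight that appears in Stone's (1977) consistency theorem.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, $\hat R_n^*$ and $\tilde T_n^*$ are consistent. If $K\ge0$, then $\hat T_n^*=\tilde T_n^*$ is consistent as well.*

It remains to study $\hat T_n^*$ with a sign-changing kernel. Let $\xi_1,\xi_2,\xi_3$ be the values of $K$ at three independent uniform points of $[-1,1]^q$.

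**Assumption 4.1.**

(i) $K$ is Lipschitz and takes a negative value. Moreover, $\mathbb P(|\xi_1+\xi_2|\le s)\le Cs$ for all $s>0$, and $\xi_1+\xi_2+\xi_3$ has a bounded density.

(ii) $H$ is regularly varying at zero with index $\gamma>0$.

(iii) For some $c_e>0$, $\inf_y\mathbb P(|e-y|>c_e\,|\,W)\ge c_e$ a.s.

Part (i) holds in every dimension for the product fourth-order Epanechnikov kernel (Lemma C.6). Part (iii) says that the error is uniformly nondegenerate.

Fix a level $0<\alpha<1-\max_v\mathbb P(V=v)$. Every $\alpha\le1/4$ qualifies for normal, Rademacher and Mammen multipliers. Let $\hat c_n$ be the conditional $(1-\alpha)$-quantile of $\sup_w|\sqrt n\hat T_n^*(w)|$.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 and 4.1 hold.*

*(a) The bootstrap $\hat T_n^*$ is consistent if and only if $\kappa_n\to0$.*

*(b) There is a constant $C$ such that, for every $M>0$,*
$$
\limsup_n\mathbb P\{\hat c_n>M(1+\kappa_n)\}\le\frac CM, \tag{4.1}
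$$
*and, if $\liminf_n\kappa_n>0$,*
$$
\liminf_n\mathbb P\{\hat c_n\ge M\kappa_n\}\ge\frac1{1+CM}. \tag{4.2}
$$

At the threshold $\kappa_n\asymp1$, the critical value thus remains random in the limit and has a Cauchy-type tail. Beyond it, both $\hat c_n/\kappa_n$ and its reciprocal are $O_p(1)$. Since $H(1/N)\to0$, failure cannot occur when $\liminf na^{2q}>0$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, suppose that $\sqrt n\beta_n=O(1)$ and $\kappa_n\to\infty$. Put $r_n=H(1/N)/N$, so that $\sqrt n\,r_n\to\infty$. Then*
$$
\mathbb P\Big\{\sup_w|\sqrt n\hat T_n(w)|>\hat c_n\Big\}\to
\begin{cases}0,&\text{if }\theta_n/r_n\to0,\\ 1,&\text{if }\theta_n/r_n\to\infty\text{ and }\mathbb P\{\Psi(W)\ne0\}>0.\end{cases}
$$

**Remark 4.1.** Bound (4.1) also holds for the CvM critical value. So do (4.2) and the zero-power conclusion, provided there are $x_0$, $z_0\le z_1$ and $c>0$ such that:

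- $\mathbb P(X\ge x_0,\ z_0\le Z\le z_1)>0$;
- $c\le F(z_0|x)\le F(z_1|x)\le1-c$ for all $x\le x_0$;
- $\mathbb P\{X\le x_0,\ t<f(X)\le2t\}\ge cH(t)$ for all small $t$.

These conditions make the unstable observations visible to the CvM norm. They hold in Section 6 when $Z$ is independent of $X$, with $x_0$ the center of $X$.

## 5 Testing conditional independence

To test $H_0^{CI}:Y\perp Z\,|\,X$, replace $Y_i$ by $1_y(Y_i)$ in every process and take suprema over $(y,w)$. Then $m(x)$ becomes $F_{Y|X}(y|x)$, and $e_i$ becomes $1_y(Y_i)-F_{Y|X}(y|X_i)$. The bias $\beta$ now depends on $y$, and we set $\beta_n^2=\int\sup_y\beta^2(x;y)\,dx$.

**Theorem 5.1.** *Suppose that the $(Y_i,W_i)$ are i.i.d. and satisfy $H_0^{CI}$. Suppose also that the law of $Y$ given $X=x$ is atomless and Lipschitz in $x$ in total variation. With these conditions in place of Assumptions 3.1 and 4.1(iii), Theorems 3.1, 4.1 and 4.2 and Corollary 4.1 hold for the processes indexed by $(y,w)$, with $\theta_n=0$.*

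The threshold is therefore unchanged. If $\kappa_n\to\infty$ and $\sqrt n\beta_n=O(1)$, the unprojected KS test rejects with probability tending to zero under the null, and hence under every contiguous sequence of alternatives.

## 6 Normal and Student covariates

Let $X$ be nondegenerate normal or multivariate $t_\nu$ on $\mathbb R^q$. Let $Z=\Lambda X+Z'$, where $\Lambda$ is a matrix and $Z'$ is nondegenerate normal and independent of $X$. Suppose that $K$ has order $l$, that $m$ has bounded derivatives of orders $1,\dots,l$, and that $a\log n\to0$. We maintain Assumptions 3.1, 3.3 and 4.1(i), (iii).

The usual bandwidth conditions for the DM statistic are $na^q\to\infty$ and $na^{2l}\to0$. They are compatible exactly when $q<2l$.

**Corollary 6.1.** *In this setting:*

*(a) The DM bootstrap is consistent if and only if*
$$
\frac{n^3a^{4q}}{(\log n)^{q-2}}\to\infty\quad(\text{normal}),\qquad
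n^{3\nu+q}a^{2q(2\nu+q)}\to\infty\quad(t_\nu).
$$

*(b) Suppose that $q\ge3l/2$ in the normal case, or $q\ge l(3\nu+q)/(2\nu+q)$ in the Student case. For every bandwidth with $na^{2l}\to0$, the power of the DM KS test against $n^{-1/2}$-alternatives tends to zero.*

*(c) Suppose that $q<2l$ and that $L$ has order $pl$. With $a=n^{-1/(2q)}$ and $b^p=n^{-1/(4l+2)}$, Theorems 3.1 and 4.1 apply to the projection test, in the normal case and for every $\nu>0$.*

For $l=4$, the DM statistic accommodates up to seven covariates. Its bootstrap accommodates five normal covariates, and only four when $\nu\le5/2$. With seven normal covariates, $N=o(n^{1/8})$, so Corollary 4.1 shows that even $n^{-1/4}$-alternatives go undetected. The projection recovers all seven dimensions.

Part (c) uses the larger bandwidths that (3.2) permits, but the tests also differ at a common bandwidth. For two normal covariates and $a=n^{-2/5}$, we have $\kappa_n\asymp n^{1/10}$. The DM test then has no root-$n$ power, whereas the projection test is valid with the same $K$ and $a$.

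## 7 Conclusion

Under our conditions, low density alone does not invalidate the DM bootstrap. Failure comes from cancellation among signed kernel weights, and it occurs exactly when $\kappa_n\not\to0$. The projection is protected because its denominator is a squared norm. Our results are asymptotic and concern compactly supported kernels, and we do not claim that (3.2) is necessary.

## Appendix A. Some definitions

Constants $c,C>0$ may change between occurrences and do not depend on $n$, $x$ or $M$. Inequalities are asserted for large $n$. We write $\mathbf X=(X_i)_{i\le n}$ and $\mathbf W=(W_i)_{i\le n}$. The symbols $\mathbb E^*$ and $\mathbb P^*$ denote conditioning on the data.

Put $f_*=f+1/N$, $f_i=f(X_i)$ and $H_n=H(1/N)$. By (3.1), $f(x')\le2f_*(x)$ whenever $|x-x'|\le2a$. Also, $f(x')/f(x)\to1$ uniformly over such pairs with $f(x)\ge1/N$.

Call $j$ a *neighbor* of $i$, written $j\sim i$, if $j\ne i$ and $|X_i-X_j|\le a$. Let $n_i=\#\{j:|X_j-X_i|\le2a\}$, counting $i$ itself, and let $\omega_i=n_i/N$.

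We identify a finite signed measure $\sigma$ with its distribution function. Write $\|\sigma\|_\infty=\sup_w|\sigma(w)|$, which is at most the total variation $\|\sigma\|_{TV}$. Let $\pi_h(\zeta)$ be the measure with density $z\mapsto h(\zeta)h(z)/\|h\|_2^2$. It is unchanged when $h$ is multiplied by a nonzero constant. With $\delta$ denoting a point mass, define
$$
\hat\eta_i=\delta_{X_i}\otimes\{\delta_{Z_i}-\pi_{h_i}(Z_i)\},\qquad
\eta_i=\delta_{X_i}\otimes\{\delta_{Z_i}-\pi_{g_{X_i}}(Z_i)\},
$$
and put $d_i=\hat\eta_i-\eta_i$ and $D_i=\|d_i\|_{TV}$. Then $\hat R_n=n^{-1}\sum_i\hat u_i\hat\eta_i$. Given $\mathbf X$, the $\eta_i$ are independent and centered, and $\|\eta_i\|_{TV}\le C$.

Finally, we decompose
$$
\hat u_i=\hat f_ie_i-\bar e_i+B_i+\theta_n\Gamma_i, \tag{A.1}
$$
where $\hat f_i=S_i/N$, $\bar e_i=N^{-1}\sum_jK_{ij}e_j$, and
$$
B_i=\frac1N\sum_jK_{ij}\{m(X_i)-m(X_j)\},\qquad
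\Gamma_i=\frac1N\sum_jK_{ij}\{\Psi(W_i)-\Psi(W_j)\}.
$$

## Appendix B. Proofs of theorems

**Proof of Theorem 3.1.** Lemma C.3 gives $\rho_n\to0$.

*Step 1: replacing $\hat\eta_i$ by $\eta_i$.* Write
$$
\sum_i(\hat f_ie_i-\bar e_i)d_i=\sum_je_j\sigma_j,\qquad \sigma_j=\hat f_jd_j-\frac1N\sum_iK_{ij}d_i .
$$
If $i\sim j$, then $j$ has at most $n_i$ neighbors. By Cauchy–Schwarz,
$$
\sum_j\Big(\sum_{i\sim j}D_i\Big)^2\le\sum_j\sum_{i\sim j}n_iD_i^2\le\sum_in_i^2D_i^2 .
$$
Hence $\sum_j\|\sigma_j\|_{TV}^2\le C\sum_i\omega_i^2D_i^2$. The $\sigma_j$ depend only on $\mathbf W$. Lemma C.5, applied given $\mathbf W$, and Lemma C.3 now give
$$
\Big\|\frac1n\sum_je_j\sigma_j\Big\|_\infty=O_p(n^{-1/2}\rho_n).
$$
For the other terms of (A.1), Lemmas C.3 and C.4 give $\mathbb E|\Gamma_1|D_1\le C\rho_n$ and
$$
\mathbb E|B_1|D_1\le\Big(\mathbb E\frac{B_1^2}{f_*(X_1)}\Big)^{1/2}\big(\mathbb Ef_*(X_1)D_1^2\big)^{1/2}\le C(\beta_n+aN^{-1/2})\rho_n .
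$$
By (3.2), $\|n^{-1}\sum_i\hat u_id_i\|_\infty=o_p(n^{-1/2}+\theta_n)$.

*Step 2: expanding $n^{-1}\sum_i\hat u_i\eta_i$.* Lemma C.4 and Lemma C.5, applied given $\mathbf W$ and given $\mathbf X$ respectively, yield
$$
\Big\|\sum_i(\hat f_i-f_i)e_i\eta_i\Big\|_\infty=o_p(\sqrt n),\qquad
\Big\|\sum_iB_i\eta_i\Big\|_\infty=O_p(a\sqrt n).
$$
Next, $\sum_i\bar e_i\eta_i=\sum_je_j\sigma_j'$ with $\sigma_j'=N^{-1}\sum_iK_{ij}\eta_i$. We have $\|\sigma_j'\|_{TV}\le C\omega_j$, and Lemma C.5 given $\mathbf X$ shows that $\mathbb E\|\sigma_j'\|_\infty^2\le C/N$. A second application, given $\mathbf W$, yields
$$
\mathbb E\Big\|\sum_je_j\sigma_j'\Big\|_\infty^2\le CnN^{-1/2}=o(n).
$$
Also, $n^{-1}\sum_i\Gamma_i\eta_i=\mu+o_p(1)$ uniformly, by Lemmas C.4 and C.5. This proves the expansion. Weak convergence follows from the last part of Lemma C.5.

*Step 3: the drift.* The measure $\mu$ has density
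$$
f(x)f_W(x,z)\{\Psi(x,z)-\psi(x)\},\qquad \psi(x)=\|g_x\|_2^{-2}\int\Psi(x,\zeta)g_x^2(\zeta)\,d\zeta .
$$
Thus $\mu\equiv0$ forces $\Psi(W)=\psi(X)$ a.s. Since $\mathbb E[\Psi(W)|X]=0$, it follows that $\Psi(W)=0$ a.s. ∎

**Proof of Theorem 4.1.** For data-dependent measures $\sigma_i$, Lemma C.5 gives
$$
\mathbb E^*\Big\|\frac1{\sqrt n}\sum_iV_i\sigma_i\Big\|_\infty^2\le C\Big(\frac1n\sum_i\|\sigma_i\|_\infty^2\Big)^{1/2}\Big(\frac1n\sum_i\|\sigma_i\|_{TV}^2\Big)^{1/2}. \tag{B.1}
$$
For exchangeable $\sigma_i$, the right side is $o_p(1)$ if $\mathbb E\|\sigma_1\|_\infty^2\to0$ and $\mathbb E\|\sigma_1\|_{TV}^2=O(1)$.

For $\hat R_n^*$, take
$$
\sigma_i=\hat u_i\hat\eta_i-f_ie_i\eta_i=\hat u_id_i+(\hat u_i-f_ie_i)\eta_i .
$$
Both conditions follow from Lemma C.4 and the bound $\mathbb E\hat u_1^2D_1^2\le C\mathbb E\omega_1^2D_1^2\le C\rho_n^2$.

For $\tilde T_n^*$, condition on $X_1=x$ with $f(x)>0$. By (3.1) and Chebyshev's inequality, $S_1/N\to f(x)$ and $A_1/N\to\|K\|_1f(x)$ in probability. The mean of $N^{-1}\sum_jK_{1j}\delta_{Z_j}$ converges to $f(x)F(\cdot|x)$ in total variation, by Assumption 3.2 and (3.1). Its deviation from the mean is $O_p(N^{-1/2})$ in $\|\cdot\|_\infty$, by Lemma C.5. Hence $\|\tilde F_1-F(\cdot|X_1)\|_\infty\to0$ in probability, while $\|\tilde F_1\|_{TV}\le\lambda$ always.

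Lemma C.4, the bound on $\mathbb E[e^2|W]$ and bounded convergence now verify both conditions for
$$
\sigma_i=\hat u_i\,\delta_{X_i}\otimes(\delta_{Z_i}-\tilde F_i)-f_ie_i\,\delta_{X_i}\otimes\{\delta_{Z_i}-F(\cdot|X_i)\}.
$$
In each case the bootstrap process is asymptotically equivalent to a multiplier sum of centered i.i.d. measures. The last part of Lemma C.5 gives its limit. If $K\ge0$, then $A_i=S_i$, so $\tilde F_i=\hat F_i$. ∎

**Proof of Theorem 4.2.** Define $J_i=N|\hat u_i|A_i/|S_i|$ if $0<\lambda|S_i|<A_i$, and $J_i=0$ otherwise. Then $\|\hat u_i(\hat F_i-\tilde F_i)\|_{TV}\le J_i/N$. By (B.1),
$$
\mathbb E^*\|\sqrt n(\hat T_n^*-\tilde T_n^*)\|_\infty\le C\kappa_nG_n,\qquad G_n=\frac{(\sum_iJ_i^2)^{1/2}}{nH_n}. \tag{B.2}
$$
Take $t=MnH_n$. Lemma C.1 gives $\mathbb P(\max_iJ_i>t)\le C/M$ and $\mathbb E\min(J_1,t)^2\le CH_nt$. Markov's inequality then yields $\mathbb P(G_n>M)\le C/M$. If $\kappa_n\to0$, consistency follows from (B.2) and Theorem 4.1.

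By (B.1), $\mathbb E^*\|\sqrt n\tilde T_n^*\|_\infty$ has bounded expectation. Since $\hat c_n\le\alpha^{-1}\mathbb E^*\|\sqrt n\hat T_n^*\|_\infty$, we also obtain (4.1).

For the lower bound, write $\sqrt n\hat T_n^*=\sum_iV_iv_i$, where
$$
v_i(w)=n^{-1/2}\hat u_i1_x(X_i)[1_z(Z_i)-\hat F_i(z)].
$$
By the choice of $\alpha$, there is $r>0$ with $\sup_y\mathbb P(|V-y|\le r)<1-\alpha$. Let $\|\cdot\|$ be the KS or CvM seminorm, and suppose that $\|v_i\|>0$. With the other multipliers fixed, the values of $V_i$ satisfying $\|\sum_jV_jv_j\|\le r\|v_i\|$ form a set of diameter at most $2r$. This event therefore has $\mathbb P^*$-probability below $1-\alpha$. Consequently,
$$
\hat c_n\ge r\max_i\|v_i\| .
$$
Lemma C.2 now gives (4.2), including its CvM version in Remark 4.1.

Finally, if $\kappa_n\not\to0$, apply (4.2) along a subsequence on which $\kappa_n$ is bounded away from zero. Along it, $\hat c_n$ exceeds any given constant with probability bounded away from zero. Consistency would instead imply $\mathbb P(\hat c_n\le t_0)\to1$ for some $t_0$. ∎

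**Proof of Corollary 4.1.** Insert (A.1) into $\hat T_n=n^{-1}\sum_i\hat u_i\delta_{W_i}$. The terms involving $e$ are $O_p(n^{-1/2})$, by Step 1 above with $\delta_{W_i}$ in place of $d_i$. The term involving $\Gamma_i$ is $\theta_n\{\mu_T+o_p(1)\}$, where $\mu_T(w)=\mathbb E[\Psi(W)f(X)1_w(W)]$. This function is nonzero unless $\Psi(W)=0$ a.s.

For the remaining term, put $\varphi_{ij}=N^{-1}K_{ij}\{m(X_i)-m(X_j)\}\delta_{W_i}$. We use the standard decoupling identity
$$
\sum_iB_i\delta_{W_i}=4\cdot2^{-n}\sum_{I\subset\{1,\dots,n\}}\ \sum_{i\in I}\sum_{j\notin I}\varphi_{ij}.
$$
Fix $I$ and condition on $(W_j)_{j\notin I}$. The measures $\sum_{j\notin I}\varphi_{ij}$, $i\in I$, are independent, with total variation at most $Ca\omega_i$. By Lemma C.5, their sum differs from its conditional mean by $O(a\sqrt n)$ in expected supremum norm.

That conditional mean is a sum over $j\notin I$ of the independent measures $|I|\,\mathbb E[\varphi_{ij}|W_j]$, each of total variation at most $Ca$. It therefore differs from its own mean by $O(a\sqrt n)$ in the same sense. This last mean has norm at most $n\mathbb E|\beta(X)|\le Cn\beta_n$. All bounds are uniform in $I$, so
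$$
\sqrt n\|\hat T_n\|_\infty=\sqrt n\theta_n\{\|\mu_T\|_\infty+o_p(1)\}+O_p(1).
$$
By Theorem 4.2, $\hat c_n$ has exact order $\kappa_n=\sqrt n\,r_n$, and both conclusions follow. The zero-power conclusion in Remark 4.1 follows because the CvM norm is at most the KS norm. ∎

**Proof of Theorem 5.1.** Replace $Y_i$ by $\delta_{Y_i}$, replace $m(x)$ by the conditional law of $Y$, and put $e_i=\delta_{Y_i}-m(X_i)$. Then (A.1) is an identity between signed measures on $\mathbb R$. Products with measures in $w$ become tensor products, under which both norms are multiplicative.

The $e_i$ are independent and centered given $\mathbf W$, and
$$
\|e_i\|_{TV}\le2,\qquad\|\hat u_i\|_{TV}\le2A_i/N,\qquad\|B_i\|_{TV}\le Ca\omega_i .
$$
Using Lemma C.5 in place of the variance calculations in Lemma C.4 gives
$$
\mathbb E\|\hat u_1-f_1e_1\|_\infty^2\to0,\qquad
\mathbb E[\|B_1\|_\infty^2|X_1=x]\le C\Big\{\sup_y\beta^2(x;y)+\frac{a^2f_*(x)}N\Big\}.
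$$
These are the only properties of the response used in the expansions and upper bounds. In $J_i$, replace $|\hat u_i|$ by $\|\hat u_i\|_{TV}$.

In Lemma C.2, replace $|\hat u_i|$ by $\|\hat u_i\|_\infty$ and take $c_1=s_0/2$. Since $Y_j\ne Y_k$ a.s., identity (C.3) gives $N\|\hat u_i\|_\infty\ge s_0-\varepsilon_n\ge c_1$ directly. The rest of that proof is unchanged. ∎

**Proof of Corollary 6.1.** Assumption 3.2 holds because $g_x$ is a normal density translated by $\Lambda x$. Integration in polar coordinates gives, as $t\to0$,
$$
H(t)\sim Ct\{\log(1/t)\}^{q/2-1}\quad(\text{normal}),\qquad H(t)\sim Ct^{\nu/(\nu+q)}\quad(t_\nu).
$$
Hence, respectively,
$$
\kappa_n^{-2}\asymp\frac{n^3a^{4q}}{(\log N)^{q-2}},\qquad
\kappa_n^{-2(\nu+q)}\asymp n^{3\nu+q}a^{2q(2\nu+q)}.
$$
In the normal case, each of the two conditions being compared in (a) forces $\log N\asymp\log n$. This proves (a).

Taylor expansion of $u\mapsto\{m(x)-m(x-au)\}f(x-au)$ gives $\beta_n=O(a^l)$, since all derivatives of $f$ are square integrable. Under the conditions of (b), the last display gives $\kappa_n\to\infty$. Corollary 4.1 then applies.

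For (c), all derivatives of $f_W$ are finite in the translation-invariant norms $(\int\|\cdot\|_r^2dx)^{1/2}$, $r=1,2$. The bias of $\hat f_W$ in these norms is therefore $O(a^l+b^{pl})$. Its pointwise variance is at most $C(Nb^p)^{-1}f_W^+(w)$, where $f_W^+(w)=\sup_{|w'-w|\le1}f_W(w')$. Both $\int f_W^+$ and $\int\{\int(f_W^+)^{1/2}dz\}^2dx$ are finite. Minkowski's inequality gives
$$
\rho_n=O\big(a^l+b^{pl}+(Nb^p)^{-1/2}\big).
$$
For the stated bandwidths and $q\le2l-1$, we get $\rho_n=O(n^{-l/(4l+2)})$ and $\beta_n+aN^{-1/2}=O(n^{-l/(4l-2)})$. The two exponents sum to $2l^2/(4l^2-1)>1/2$, which verifies (3.2). ∎

## Appendix C. Lemmas and proofs

**Lemma C.1.** *Under the assumptions of Theorem 4.2, $\mathbb P(J_1>t)\le CH_n/t$ for all $t>0$.*

**Proof.** Condition on $X_1=x$, and put $\tau=Nf(x)$. Let $k_1$ be the number of neighbors of observation 1, and let $\mathcal I=\{0<\lambda|S_1|<A_1\}$. This event requires $k_1\ge2$.

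Let $k',S',A'$ be the versions of $k_1,S_1,A_1$ computed from observations $5,\dots,n$. Since $K$ is bounded, $\mathcal I$ implies $\mathcal I'=\{\lambda S'-A'\le C_1\}$ for a constant $C_1>0$.

For $k\ge3$, take a union bound over triples of neighbors and condition on the remaining observations. On the neighborhood of $x$, the density is at most $2(1+\tau)/N$. Assumption 4.1(i) therefore gives, for all $s>0$,
$$
\mathbb P(\mathcal I,\ k_1=k,\ |S_1|\le s)\le Cs\,p_k,\qquad p_k=(1+\tau)^3\,\mathbb P(\mathcal I',\ k'=k-3). \tag{C.1}
$$
The same argument with pairs proves (C.1) for $k=2$, with $p_2=p_3$, because $k'=0$ implies $\mathcal I'$.

If $\tau\ge1$, then $\lambda S'-A'$ is a sum of independent bounded variables. Its mean is $\tau\{\|K\|_1+o(1)\}\ge\tau/2$, and its variance is at most $C\tau$. Bernstein's inequality gives $\mathbb P(\mathcal I')\le Ce^{-c\tau}$, a bound that is trivial for $\tau<1$. Since $\mathbb E(k'+3)^4\le C(1+\tau)^4$, Cauchy–Schwarz yields, with a smaller $c$,
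$$
\sum_{k\ge2}k^2p_k\le Ce^{-c\tau}.
$$

Lemma C.4 and $A_1\le Ck_1$ imply
$$
\mathbb P(J_1>t\,|\,\mathbf W)\le1_{\mathcal I}\min\Big\{1,\frac{Ck_1^4}{t^2S_1^2}\Big\}.
$$
Now use $\min(1,r^2/S_1^2)=\int_0^11\{|S_1|\le r/\sqrt v\}\,dv$ together with (C.1). This gives
$$
\mathbb P(J_1>t\,|\,X_1=x)\le\frac Ct\sum_{k\ge2}k^2p_k\le\frac Cte^{-cNf(x)}.
$$
Finally, $\mathbb Ee^{-cNf(X)}=\int_0^\infty ce^{-cs}H(s/N)\,ds$. Regular variation, monotonicity and boundedness of $H$ give $H(s/N)\le C(1+s)^{\gamma+1}H_n$ for all $s>0$. The integral is thus at most $CH_n$. ∎

**Lemma C.2.** *Under the assumptions of Theorem 4.2, suppose that $\liminf\kappa_n>0$. Then, for every $M>0$,*
$$
\liminf_n\mathbb P\Big(\max_i\|v_i\|_\infty\ge M\kappa_n\Big)\ge\frac1{1+CM}.
$$
*Under the conditions of Remark 4.1, the same holds for the CvM norm.*

**Proof.** *Step 1: values of the kernel.* Choose $s_0>0$ and two small balls of equal radius in $[-1,1]^q$, with $K>2s_0$ on one and $K<-2s_0$ on the other. Join them by a tube of parallel segments. On each segment, $K$ is Lipschitz and its range covers $[-2s_0,2s_0]$. By Fubini's theorem,
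$$
\operatorname{Leb}\{u\in[-1,1]^q:K(u)\in I\}\ge c|I|\quad\text{for every interval }I\subset[-2s_0,2s_0]. \tag{C.2}
$$

*Step 2: nearly cancelling pairs.* Put $c_1=s_0c_e/2$ and $\varepsilon_n=c_1s_0/(2MnH_n)$. Then $\varepsilon_n\to0$, since $nH_n=\sqrt nN\kappa_n$. Let $E_i$ be the event that:

- $1/N<f_i\le2/N$;
- observation $i$ has exactly two neighbors, which can be labelled $j,k$ so that $K_{ij}\in[s_0,2s_0]$ and $0<K_{ij}+K_{ik}<\varepsilon_n$;
- $N|\hat u_i|\ge c_1$.

The first requirement has probability $H(2/N)-H_n\sim(2^\gamma-1)H_n$.

Given such an $X_i$, (C.2) shows that a specified ordered pair $(j,k)$ has the required kernel values with probability at least $cn^{-2}\varepsilon_n$. There are no other neighbors with probability at least $(1-C/n)^n\ge c$. The resulting events are disjoint for different ordered pairs. Hence the second requirement has conditional probability at least $c\varepsilon_n$.

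When it holds,
$$
N\hat u_i=K_{ij}(Y_k-Y_j)+S_i(Y_i-Y_k). \tag{C.3}
$$
By Assumption 4.1(iii) and Chebyshev's inequality, the third requirement then has probability at least $c_e-C\varepsilon_n^2$ given $\mathbf W$. Therefore $Q_n=\sum_i1_{E_i}$ satisfies
$$
\mathbb EQ_n\ge cnH_n\varepsilon_n\ge c/M .
$$

*Step 3: variance of the count.* Let $Q_n^{(j)}$ be the count after observation $j$ is replaced by an independent copy, with covariate $X_j'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that
$$
\operatorname{Var}Q_n\le\sum_j\mathbb E(Q_n-Q_n^{(j)})_+^2 .
$$
The replacement can destroy $E_i$ only if $X_j$ or $X_j'$ lies within distance $a$ of $X_i$. A cube of side $a$ that contains an $X_i$ for which $E_i$ holds contains at most three sample points. Hence $(Q_n-Q_n^{(j)})_+\le6\cdot2^q$, and
$$
\operatorname{Var}Q_n\le C\,\mathbb E\sum_i1_{E_i}\big\{3+n\,\mathbb P(|X_1'-X_i|\le a\,|\,X_i)\big\}\le C\,\mathbb EQ_n .
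$$
It follows that $\mathbb P(Q_n>0)\ge(\mathbb EQ_n)^2/\mathbb EQ_n^2\ge1/(1+CM)$.

*Step 4: size of the summand.* Suppose that $E_i$ holds. Since $Z_j\ne Z_k$ a.s., there is a $z$ for which exactly one of $Z_j\le z$ and $Z_k\le z$ holds. At this $z$,
$$
|1_z(Z_i)-\hat F_i(z)|\ge\frac{s_0-\varepsilon_n}{\varepsilon_n}-1\ge\frac{s_0}{2\varepsilon_n}.
$$
Hence $\|v_i\|_\infty\ge c_1s_0/(2\sqrt nN\varepsilon_n)=M\kappa_n$.

For the CvM norm, add to $E_i$ the requirements $X_i\le x_0-(a,\dots,a)$, $Z_j\le z_0$ and $Z_k\not\le z_1$, or their counterpart described next. If $X_i\le x_0$ only, its neighbors still satisfy $F(z_0|X_j)\ge c/2$ and $F(z_1|X_k)\le1-c/2$ for large $n$, by Assumption 3.2. It thus suffices to require $X_i\le x_0$, $Z_j\le z_0$ and $Z_k\not\le z_1$. Under Remark 4.1, this changes only the constants in Steps 2 and 3. Now $|v_i|\ge M\kappa_n$ throughout $\{x\ge x_0,\ z_0\le z\le z_1\}$, whose empirical mass has a positive limit. Rescaling $M$ completes the proof. ∎

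**Lemma C.3.** *Under Assumptions 3.2 and 3.3, $\mathbb E[\{f_*(X_1)+\omega_1^2\}D_1^2]\le C\rho_n^2$ and $\rho_n\to0$.*

**Proof.** Condition on $X_1=x$. Abbreviate $h=h_1$, $g=g_x$, $f=f(x)$ and $f_*=f_*(x)$, and put
$$
\tau=Nb^pf_*,\qquad\vartheta=\omega_1/f_* .
$$
By Lemma C.4, each conditional moment of $\vartheta$ is bounded uniformly in $x$ and $n$. Also, $f_*+\omega_1^2\le Cf_*(1+\vartheta^2)$.

Let $\mathcal G$ be generated by $X_1,W_2,\dots,W_n$. Given $\mathcal G$, both $h$ and $\vartheta$ are fixed, and $Z_1$ has the bounded density $g$. The support of $h$ has measure at most $n_1(2b)^p=2^p\tau\vartheta$. Thus (2.1) gives
$$
\mathbb E[D_1^2|\mathcal G]\le C(1+\tau\vartheta). \tag{C.4}
$$

A better bound holds when $\tilde h=h/f$ is close to $g$. Decompose the density of $\pi_{\tilde h}(\zeta)-\pi_g(\zeta)$ as
$$
\frac{\tilde h(\zeta)}{\|\tilde h\|_2^2}(\tilde h-g)+\Big\{\frac{\tilde h(\zeta)}{\|\tilde h\|_2^2}-\frac{g(\zeta)}{\|g\|_2^2}\Big\}g .
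$$
The function in braces has $L^2(d\zeta)$ norm exactly $\|\tilde h-g\|_2/(\|\tilde h\|_2\|g\|_2)$. Therefore, if $\|\tilde h-g\|_2\le c_0/2$,
$$
\mathbb E[D_1^2|\mathcal G]\le Cf^{-2}\big(\|h-fg\|_1^2+\|h-fg\|_2^2\big). \tag{C.5}
$$

*Case $\tau\le2$.* By (C.4), the conditional expectation of $(f_*+\omega_1^2)D_1^2$ is at most $Cf_*\le C/(Nb^p)$.

*Case $\tau>2$.* Here $f\ge1/N$, so $f_*\le2f$. The conditional mean of $h$ is
$$
\bar h(z)=\iint K(u)L(v)f(x-au)g_{x-au}(z-bv)\,du\,dv .
$$
Assumption 3.2 and (3.1) give $\|\bar h/f-g\|_2\le c_0/4$, uniformly over these $x$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If independent centered summands have norms at most $B$ and total second moment at most $v$, their sum exceeds $r$ in norm with probability at most $2\exp\{-r^2/(2v+2Br/3)\}$. For $h-\bar h$, we may take $B=C/(Nb^{p/2})$ and $v=Cf/(Nb^p)$. Together with a binomial tail bound, this shows that, for a large constant $C_2$,
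$$
\mathcal B=\{\|h-\bar h\|_2>c_0f/4\}\cup\{\vartheta>C_2\}
$$
has conditional probability at most $Ce^{-c\tau}$.

By (C.4) and Cauchy–Schwarz, the contribution of $\mathcal B$ is at most
$$
Cf_*\tau e^{-c\tau/2}=\frac{C\tau^2e^{-c\tau/2}}{Nb^p}\le\frac C{Nb^p}.
$$
By (C.5), its complement contributes at most $Cf^{-1}\sum_{r=1}^2\mathbb E\|h-fg\|_r^2$. Integrating both cases against $f(x)\,dx$ proves the inequality.

It remains to show that $\rho_n\to0$. The term with $r=2$ is the mean integrated squared error. It vanishes because $f_W\in L^2$, $a,b\to0$ and $Nb^p\to\infty$.

For $r=1$, put $\ell(x)=\|\hat f_W(x,\cdot)-f_W(x,\cdot)\|_1$. Convergence in $L^2$ and the tail bound $\int_{|w|>R}\mathbb E|\hat f_W|\le C\,\mathbb P(|W|>R-1)$ give $\int\mathbb E\ell\to0$. Also, $\ell(x)\le f(x)+Ck(x)/N$, where $k(x)$ is binomial with mean $N\int_{[-1,1]^q}f(x-au)\,du$. Hence $\int\mathbb E\ell^3\le C$. Cauchy–Schwarz gives $\int\mathbb E\ell^2\to0$. ∎

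**Lemma C.4.** *Under Assumptions 3.2 and 3.3, $\mathbb E[\omega_1^k|X_1]\le C_kf_*^k(X_1)$ for each $k\ge1$. If Assumption 3.1 also holds, then*
$$
|\hat f_1|+|\Gamma_1|+a^{-1}|B_1|\le C\omega_1,\qquad\mathbb E[\hat u_1^2|\mathbf W]\le C(A_1/N)^2\le C\omega_1^2,
$$
$$
\mathbb E[B_1^2|X_1=x]\le\beta^2(x)+Ca^2f_*(x)/N .
$$
*Moreover, $\hat f_1-f_1$, $\Gamma_1-f_1\Psi(W_1)$ and $\hat u_1-f_1e_1$ tend to zero in mean square.*

**Proof.** Given $X_1=x$, the count $n_1-1$ is binomial with mean at most $CNf_*(x)$, and $Nf_*(x)\ge1$. This gives the moments of $\omega_1$.

The first display follows from the boundedness of $K$, $\Psi$ and $\mathbb E[e^2|W]$, and the Lipschitz property of $m$. The second is the bias–variance decomposition of $B_1$.

Given $X_1$, the variables $\hat f_1$, $\bar e_1$ and $N^{-1}\sum_jK_{1j}\Psi(W_j)$ have variances $O(1/N)$, uniformly in $X_1$. The last two are centered. The mean of the first tends to $f_1$ uniformly, by (3.1). The final assertion now follows from (A.1). ∎

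**Lemma C.5.** *Let $\sigma_1,\dots,\sigma_n$ be independent random signed measures on a Euclidean space, with $\mathbb E\|\sigma_j\|_{TV}^2<\infty$. For a constant $C$ depending only on the dimension,*
$$
\mathbb E\Big\|\sum_j(\sigma_j-\mathbb E\sigma_j)\Big\|_\infty^2\le C\Big(\sum_j\mathbb E\|\sigma_j\|_\infty^2\Big)^{1/2}\Big(\sum_j\mathbb E\|\sigma_j\|_{TV}^2\Big)^{1/2}.
$$
*If the $\sigma_j$ are centered and i.i.d. with a fixed law, then $n^{-1/2}\sum_j\sigma_j$ converges weakly to a tight Gaussian process. Conditionally on the $\sigma_j$, the process $n^{-1/2}\sum_jV_j\sigma_j$ converges to the same limit in probability.*

**Proof.** This is a standard chaining argument. Symmetrize with Rademacher signs (VW, Lemma 2.3.6) and condition on the measures. Put
$$
s^2=\sum_j\|\sigma_j\|_\infty^2,\qquad T^2=\sum_j\|\sigma_j\|_{TV}^2,\qquad Q=T^{-2}\sum_j\|\sigma_j\|_{TV}\,|\sigma_j| .
$$
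Then $Q$ is a probability measure. For the orthants $O_w=(-\infty,w]$,
$$
\sum_j\{\sigma_j(w)-\sigma_j(w')\}^2\le T^2Q(O_w\triangle O_{w'}).
$$
Orthants form a VC class. Hence the vectors $(\sigma_j(w))_{j\le n}$ have Euclidean covering numbers at most $(CT/t)^C$ at radius $t\le T$ (VW, Theorem 2.6.4). They lie in a ball of radius $s$.

The entropy bound (VW, Corollary 2.2.5) therefore bounds the conditional $L^2$ norm of the supremum by
$$
C\int_0^s\sqrt{1+\log(T/t)}\,dt\le C\sqrt{sT}.
$$
Squaring, taking expectations and applying Cauchy–Schwarz proves the inequality.

The same covering argument shows that the maps $\sigma\mapsto\sigma(w)$ satisfy the uniform entropy condition with envelope $\|\sigma\|_{TV}$. They are pointwise measurable by right-continuity. The class is thus Donsker (VW, Theorem 2.5.2), and the conditional multiplier central limit theorem applies (VW, Theorem 2.9.6). ∎

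**Lemma C.6.** *Let $k_4(u)=\frac{15}{32}(1-u^2)(3-7u^2)1\{|u|\le1\}$. For every $q$, the kernel $K(u)=\prod_{j=1}^qk_4(u_j)$ satisfies Assumption 4.1(i).*

**Proof.** The kernel is Lipschitz and changes sign. Let $\phi_q$ be the density of $\xi_1$. The critical points of $k_4$ in $(-1,1)$ are nondegenerate, with values $45/32$ and $-15/56$. Hence $\phi_1$ is bounded except for inverse-square-root singularities at these two values. In particular, $\phi_1\in L^r$ for $1\le r<2$.

For $q=1$, Young's inequality with $r=3/2$ shows that $\phi_1*\phi_1*\phi_1$ is bounded. No two critical values sum to zero, so $\phi_1*\phi_1$ is bounded near zero.

For $q\ge2$, put $\psi_q(s)=|s|^{1/2}\phi_q(s)$. Then $\psi_q$ is the $q$-fold convolution of $\psi_1$ on the multiplicative group $\mathbb R\setminus\{0\}$, with Haar measure $ds/|s|$. On this group, $\psi_1\in L^1\cap L^{4/3}$. Young's inequality gives $\psi_2\in L^2$, and then $\psi_q\in L^2$ for all $q\ge2$. Equivalently, $\phi_q\in L^2(\mathbb R)$. Hence $\phi_q*\phi_q$ is bounded, which gives both requirements. ∎
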